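\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Partial correlation is the only edge weight that can be compared across dense high-dimensional Gaussian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint graphical lasso regards an edge as shared by two classes if its precision matrix entry is the same in both, or if it is present in both. Equality of partial correlations is a third possibility. We ask which definitions allow a few differing edges to be located when the networks themselves are arbitrary and there are far more features than observations. Among continuous signed edge weights that are determined by the conditional distribution of the two endpoints, we show that only one does, up to a monotone transformation: the partial correlation. If there are $p$ features and at most $s$ partial correlations differ, then $O(\beta^{-2}s\log p)$ observations per class suffice to find every change of size $\beta$, with its sign and without false discoveries. Nothing is assumed about the sparsity, eigenvalues or scales of the two networks, and a lower bound on the eigenvalues yields a polynomial-time algorithm. For every other weight, including the precision matrix entry, no test of a single prespecified edge has worst-case power above its level while the smaller class has at most $(p-6)/4$ observations, even if all other edges are known to agree.

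\medskip
\noindent{\bf Keywords}: differential network; fused graphical lasso; Gaussian graphical model; high-dimensional; minimax testing; partial correlation
\end{abstract}

\section{Introduction}

A Gaussian graphical model describes $p$ features by a network in which two features are joined if they are dependent given all of the others. Often the same features are measured in two classes, such as tumors and healthy tissue, and the aim is to learn which edges differ. Before this can be done, one has to say what it means for an edge to be the same in the two classes.

Danaher et al.\ (2014) offer three answers. Their fused graphical lasso (FGL) encourages equal entries of the two precision matrices. Their group graphical lasso (GGL) encourages equal patterns of zeros. In their Appendix~1, at the suggestion of a reviewer, they turn to equal partial correlations. That extension assumes that the precision matrices have a common diagonal, in which case the third answer coincides with the first. The choice among the three appears to be a matter of interpretation.

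In this paper, we show that it determines whether the problem can be solved at all. Suppose we are willing to assume that few edges differ, and nothing else. The networks may then be dense, and far too complicated to estimate. For which notions of ``the same edge'' can the differences still be found?

A toy example with three features shows what is at stake. Let the first class have precision matrix
\[
\begin{pmatrix}1&0&-1/2\\0&1&-1/2\\-1/2&-1/2&1\end{pmatrix},
\]
and suppose that we must study features 1 and 2 without adjusting for feature 3. When $p$ exceeds the sample size, most features have to be left out in this way. First let the second class have the same off-diagonal entries, but third diagonal entry 2. The $(1,2)$ entries of the marginal precision matrices are then $-1/4$ and $-1/8$, so an unchanged edge appears to have changed. Now let the second class have the same partial correlations on the edges $(1,3)$ and $(2,3)$, partial correlation $x$ on $(1,2)$, and any diagonal. The marginal correlations of features 1 and 2 are $1/3$ and $(1+4x)/3$. They differ exactly when the edge has changed, and by more than the true change.

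We will see that partial correlations always behave in this way, and that their changes can consequently be located from a logarithmic number of observations. This is so even though the partial correlations themselves cannot be estimated. Our main result is the converse: every other edge weight requires a number of observations proportional to $p$.

Section~\ref{sec:weights} defines edge weights and states this dichotomy. Section~\ref{sec:alg} gives two algorithms for locating changes in partial correlation, and Section~\ref{sec:lower} gives further lower bounds. We compare our results with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:disc}. The proofs are in the appendices.

\section{Comparing edges across classes}\label{sec:weights}

We first fix notation. Class $k\in\{1,2\}$ consists of $n_k$ observations from $N(0,\Sigma^{(k)})$, where $\Sigma^{(k)}$ is a positive definite $p\times p$ matrix. All observations are independent, and $n_1\le n_2$. We write $S^{(k)}$ for the empirical covariance matrix, $\Theta^{(k)}=(\theta^{(k)}_{ij})$ for the true precision matrix, and
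\[
\rho^{(k)}_{ij}=-\theta^{(k)}_{ij}\big/\sqrt{\theta^{(k)}_{ii}\theta^{(k)}_{jj}}
\]
for the partial correlations. The \emph{level} of a test is the supremum of its rejection probability over the null hypothesis, and its \emph{power} is the infimum over the alternative. The letters $C$ and $c$ denote positive absolute constants.

\subsection{Edge weights}

The covariance matrix of features $i$ and $j$ given all of the others is determined by $(\rho_{ij},\theta_{ii},\theta_{jj})$. A measure of their conditional dependence is therefore a function of these three numbers.

\begin{definition}
An \emph{edge weight} is a continuous function $w(\rho,a,b)$ on $(-1,1)\times(0,\infty)^2$ that is symmetric in $(a,b)$, strictly increasing in $\rho$, and zero at $\rho=0$. It is \emph{scale-free} if it does not depend on $(a,b)$. Two precision matrices are \emph{matched} at a pair $i\ne j$ if $w(\rho_{ij},\theta_{ii},\theta_{jj})$ takes the same value for both.
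\end{definition}

The weight used by FGL is $\rho\sqrt{ab}=-\theta_{ij}$. Other examples are the partial covariance $\rho/\{(1-\rho^2)\sqrt{ab}\}$ and the average $\rho(\sqrt{a/b}+\sqrt{b/a})/2$ of the two nodewise regression coefficients. The scale-free weights are the increasing transformations of the partial correlation, such as Fisher's $z$, and they all give the same notion of matching.

\subsection{Testing a single edge}\label{sec:single}

Consider the easiest version of the comparison problem. Fix a weight $w$ and a number $\beta\in(0,1)$. We are told that the two classes are matched at every pair except possibly $(1,2)$, that $\theta^{(k)}_{11}=\theta^{(k)}_{22}=1$ for both $k$, and that $\rho^{(2)}_{12}=\beta$. We wish to test
\begin{equation}\label{eq:test}
H_0:\ \rho^{(1)}_{12}=\beta\qquad\text{against}\qquad H_1:\ \rho^{(1)}_{12}=0 .
\end{equation}
Under $H_0$ the two weighted networks are identical. Under $H_1$ one known edge has disappeared.

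\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] If $w$ is scale-free and $n_1\ge C\beta^{-2}\log(2/\alpha)$, then for every $p$ there is a test of (\ref{eq:test}) with level at most $\alpha$ and power at least $1-\alpha$.
\item[(b)] If $w$ is not scale-free and $n_1\le(p-6)/4$, then for every $n_2$ the power of any test of (\ref{eq:test}) is at most its level.
\end{enumerate}
\end{theorem}

The order $p$ in part (b) is sharp. When $n_1>p$, the sample partial correlation in class 1 is distributed as a sample correlation based on $n_1-p+2$ observations (Anderson 2003, Section 4.3). Hence $p+O(\beta^{-2})$ observations suffice without any use of class 2. For a weight that is not scale-free, an arbitrarily large second class that shares every other edge thus saves at most a constant factor.

Part (b) covers the notion of similarity behind GGL as well. Matched entries vanish together, so the two patterns of zeros are equal under $H_0$ and differ only at $(1,2)$ under $H_1$.

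The proof has two steps. A functional equation shows that any weight that is not scale-free admits a star on four features that is singular in one class and nonsingular in the other. Perturbing many copies of this star then plants an arbitrary Gaussian model in class 1 while leaving almost no trace in class 2. This reduces (\ref{eq:test}) to a one-sample problem with more features than observations.

\section{Algorithms for locating changes in partial correlation}\label{sec:alg}

We now allow several changes at unknown places. Let $\delta_{ij}=\rho^{(1)}_{ij}-\rho^{(2)}_{ij}$, and call $(i,j)$ a \emph{differential edge} if $\delta_{ij}\neq0$. For a set $U$ of features not containing $i$ or $j$, let $\rho^{(k)}_{ij|U}$ be the correlation of features $i$ and $j$ given those in $U$. Put $\delta_{ij|U}=\rho^{(1)}_{ij|U}-\rho^{(2)}_{ij|U}$, and let $\hat\delta_{ij|U}$ be the same quantity computed from $S^{(1)}$ and $S^{(2)}$.

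We call $U$ a \emph{cover} for $(i,j)$ if it excludes $i$ and $j$ and contains an endpoint of every differential edge other than $(i,j)$. If there are at most $s$ differential edges, then every pair has a cover of size at most $s$.

\begin{lemma}\label{lem:cover}
If $U$ is a cover for $(i,j)$, then $\delta_{ij|U}=a_U\,\delta_{ij}$ for some $a_U\ge1$.
\end{lemma}

Thus, once a cover has been adjusted for, ignoring the remaining features cannot create, reverse or diminish a change.

\subsection{A min--max statistic}

We do not know a cover, but Lemma~\ref{lem:cover} applies to any set that contains one. This suggests the statistic
\begin{equation}\label{eq:D}
D_{ij}=\min_{|A|\le s}\ \max_{|B|\le s}\ \hat\delta_{ij|A\cup B},
\end{equation}
where $A$ and $B$ exclude $i$ and $j$. Either the minimizer or the maximizer can force $A\cup B$ to be a cover.

\begin{theorem}\label{thm:minmax}
Let $\Sigma^{(1)}$ and $\Sigma^{(2)}$ be any positive definite matrices. Put $d=2s+2$, and suppose that
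\[
\eta=\frac{\sqrt d+\sqrt{2\log(4p^d/\alpha)}}{\sqrt{n_1}}<1 .
\]
With probability at least $1-\alpha$, the following hold for every pair $(i,j)$ that has a cover of size at most $s$:
\begin{enumerate}
\item[(a)] if $\delta_{ij}=0$, then $|D_{ij}|\le8\eta$;
\item[(b)] if $\delta_{ij}\ne0$, then $\mathrm{sgn}(\delta_{ij})\,D_{ij}\ge|\delta_{ij}|-8\eta$.
\end{enumerate}
\end{theorem}

Suppose that there are at most $s$ differential edges, and report the pairs with $|D_{ij}|>8\eta$. With probability at least $1-\alpha$, every reported edge is differential and has the correct sign, and every change larger than $16\eta$ is reported. Changes of size $\beta$ are therefore found once $n_1\ge C\beta^{-2}s\log(p/\alpha)$. The threshold involves no unknown quantity other than the bound $s$, and the output is unaffected by rescaling any feature in either class.

The same device shows that the common diagonal assumed by Danaher et al.\ (2014, Appendix~1) can be approximately arranged from the data. Let $\hat\sigma^{(k)}_{ii|U}$ be the sample variance of feature $i$ given $U$, and put
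\[
R_i=\min_{|A|\le s}\ \max_{|B|\le s}\ \log\big(\hat\sigma^{(2)}_{ii|A\cup B}\big/\hat\sigma^{(1)}_{ii|A\cup B}\big),
\]
where $A$ and $B$ exclude $i$. If there are at most $s$ differential edges, then on the event used to prove Theorem~\ref{thm:minmax},
\begin{equation}\label{eq:ratio}
\max_i\big|R_i-\log\big(\theta^{(1)}_{ii}/\theta^{(2)}_{ii}\big)\big|\le2\log\frac{1+\eta}{1-\eta}.
\end{equation}
Multiplying feature $i$ of class 1 by $\exp(R_i/2)$ then nearly equalizes the diagonals.

\subsection{Faster computation by forward selection}

The cost of (\ref{eq:D}) is exponential in $s$. If neither class is nearly collinear, a greedy search is enough. It need not find a cover, but only a set to which adding a cover would make little difference. Below, a subscript $|U$ on a matrix denotes the Schur complement with respect to $U$.

\begin{center}\bf Forward selection for the pair $V=\{i,j\}$\end{center}
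\begin{enumerate}
\item Split each sample in half. Let $\hat C^{(1)}$ and $\hat C^{(2)}$ be the sample correlation matrices of the first halves, and set $U=\emptyset$.
\item While some feature outside $V\cup U$ would reduce $\sum_k\trace\big(\hat C^{(k)}_{VV|U}\big)$ by at least $\kappa$, add it to $U$.
\item Compute $\hat\delta_{ij|U}$ from the second halves. Report $(i,j)$, with the sign of $\hat\delta_{ij|U}$, if $|\hat\delta_{ij|U}|>\beta/2$.
\end{enumerate}

At most $4/\kappa$ features are added, so Step 2 takes $O(p/\kappa^2)$ operations with Cholesky updates.

\begin{theorem}\label{thm:greedy}
Suppose that there are at most $s\ge1$ differential edges, and that both population correlation matrices have smallest eigenvalue at least $1/M$. Let $0<\beta<2$, $\kappa=\beta/(600M^2s)$ and $n_1\ge CM^2\beta^{-2}s\log(p/\alpha)$. Run the algorithm on all pairs. With probability at least $1-\alpha$, every reported edge is differential and has the correct sign, and every edge with $|\delta_{ij}|\ge\beta$ is reported.
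\end{theorem}

\section{Further lower bounds}\label{sec:lower}

The matrices that prove Theorem~\ref{thm:main}(b) are nearly singular. Our next result shows that excluding such matrices does not rescue any of the other weights mentioned above. The sample size must still grow polynomially with $p$.

\begin{theorem}\label{thm:sqrt}
Let $w$ be an edge weight that is not scale-free. Suppose that it is continuously differentiable and odd in $\rho$, with $\partial w/\partial\rho>0$. There are positive constants $M_w,\beta_w,C_w$ such that the following holds for all large $p$. Consider pairs of precision matrices that have eigenvalues in $[1/M_w,M_w]$ and are matched except possibly at $(1,2)$. Any test of equal weights at $(1,2)$, against weights that differ by at least $\beta_w$, has power at most its level plus $C_w(n_1+n_2)/\sqrt p$.
\end{theorem}

We next show that the results of Section~\ref{sec:alg} cannot be improved in three natural directions.

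\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] Let $p\ge C$, $3\le s\le p^{1/3}$, $0<\beta\le1/2$ and $n_1\le c\,\beta^{-1}s\log p$. Among pairs with at most $s$ differential edges and eigenvalues in $[1/4,4]$, any test of $\delta_{12}=0$ against $|\delta_{12}|\ge\beta$ has power at most its level plus $1/10$.
\item[(b)] Let $n_1+n_2\le p-3$, and suppose that $(1,2)$ is known to be the only differential edge. No test of $(\rho^{(1)}_{12},\rho^{(2)}_{12})=(0,-1/2)$ has power above its level against $(1/\sqrt{10},0)$, or against $(0,-x)$ for any given $x\in(0,1/2)$.
\item[(c)] Let $n_1+n_2\le p-3$, and in Section~\ref{sec:single} let ``matched'' mean that $|\rho^{(1)}_{ij}|=|\rho^{(2)}_{ij}|$. Then no test of (\ref{eq:test}) has power above its level.
\end{enumerate}
\end{theorem}

By part (a), the sample size $s\log p$ is optimal for fixed $\beta$ and $s\le p^{1/3}$. By part (b), one can learn where a change occurs and in which direction, but not how large it is, nor whether an edge was gained or lost. By part (c), invariance to scale is not enough by itself. The conditional mutual information $-\frac12\log(1-\rho^2)$ is invariant, but it fails because it discards the sign.

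\section{Relationship to earlier work}\label{sec:related}

Shojaie (2021) reviews the different notions of a differential network. Edgewise or nodewise tests are available for precision matrix entries (Xia et al.\ 2015), partial correlations (Liu 2017) and patterns of zeros (Zhao et al.\ 2019). All of these rely on sparsity of the individual networks. Carter et al.\ (2024) advocate penalizing partial correlations in a single network, on the grounds of scale invariance.

The closest line of work estimates $\Theta^{(1)}-\Theta^{(2)}$ directly, without sparsity of the individual networks (Zhao et al.\ 2014; Liu et al.\ 2014; Yuan et al.\ 2017). When this matrix has $s$ nonzero entries, Cai and Zhang (2021) attain Frobenius error of order $\sqrt{s\log p/n_1}$, assuming bounded eigenvalues and a bounded norm of the difference. Zhao et al.\ (2024) prove minimax optimality under conditions of the same kind. Our results go beyond this work in three ways. (1) These papers count changes on the diagonal among the $s$ entries, so that nearly all conditional variances must agree. Theorems~\ref{thm:main} and \ref{thm:sqrt} show that sparsity of the differing edges alone does not suffice for precision matrix entries. (2) Theorem~\ref{thm:minmax} allows every conditional variance to change, and places no condition on eigenvalues or norms. (3) Theorem~\ref{thm:main} classifies all edge weights. We know of no earlier result of this type.

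Several ingredients of our proofs have precedents. Wang et al.\ (2018), Djordjilovi\'c and Chiogna (2018) and Ghoshal and Honorio (2019) compare two Gaussian models by restricting attention to the features involved in a change. Lemma~\ref{lem:cover} is a version of this idea for partial correlations. Playing a candidate set against an adversarial set, as in (\ref{eq:D}), is adapted from Misra et al.\ (2020), who learn one sparse network with no condition on its eigenvalues. Our analysis of forward selection follows a pattern found in Das and Kempe (2011) and Bresler (2015). The mixtures in Theorems~\ref{thm:sqrt} and \ref{thm:limits}(a) are bounded by the usual second moment method, and the second is close to a construction of Ren et al.\ (2015). Shah and Peters (2020) and Bradic et al.\ (2022) prove related impossibility results for a single sample. The main new step here is the proof that a second, matched class is of no help unless the weight is scale-free.

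\section{Discussion}\label{sec:disc}

We have shown that a few changed edges in otherwise arbitrary Gaussian networks can be located from $o(p)$ observations if and only if the edge weight is a transformation of the partial correlation. With $K>2$ classes, Theorems~\ref{thm:minmax} and \ref{thm:greedy} apply to each pair of classes by a union bound.

These results bear on how joint estimates are read. The statement that a partial correlation is larger in tumors than in healthy tissue can be supported by the sole assumption that few partial correlations differ. The statement that an edge is specific to tumors cannot. It needs a further assumption about the networks, such as the sparsity on which FGL and GGL are built.

We have not determined the joint dependence of the sample size on $s$ and $\beta$, since our upper and lower bounds differ by a factor $1/\beta$. Nor do we know the exact sample size required by a general weight when the eigenvalues are bounded.

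\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (2003) \emph{An Introduction to Multivariate Statistical Analysis}, 3rd edn. Wiley.

Bradic, J., Fan, J. and Zhu, Y. (2022) Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.}, 50.

Bresler, G. (2015) Efficiently learning Ising models on arbitrary graphs. \emph{Proc. STOC}.

Cai, T. T. and Zhang, L. (2021) A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. \emph{Ann. Statist.}, 49.

Carter, J. S., Rossell, D. and Smith, J. Q. (2024) Partial correlation graphical LASSO. \emph{Scand. J. Statist.}, 51.

Danaher, P., Wang, P. and Witten, D. M. (2014) The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{J. R. Statist. Soc.} B, 76. arXiv:1111.0324.

Das, A. and Kempe, D. (2011) Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{Proc. ICML}.

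Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1. North-Holland.

Djordjilovi\'c, V. and Chiogna, M. (2018) Searching for a source of difference in Gaussian graphical models. arXiv:1811.02503.

Ghoshal, A. and Honorio, J. (2019) Direct estimation of difference between structural equation models in high dimensions. arXiv:1906.12024.

Liu, S., Quinn, J. A., Gutmann, M. U., Suzuki, T. and Sugiyama, M. (2014) Direct learning of sparse changes in Markov networks by density ratio estimation. \emph{Neural Comput.}, 26.

Liu, W. (2017) Structural similarity and difference testing on multiple sparse Gaussian graphical models. \emph{Ann. Statist.}, 45.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020) Information theoretic optimal learning of Gaussian graphical models. \emph{Proc. COLT}.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015) Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.}, 43.

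Shah, R. D. and Peters, J. (2020) The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48.

Shojaie, A. (2021) Differential network analysis: a statistical perspective. \emph{WIREs Comput. Statist.}, 13.

Wang, Y., Squires, C., Belyaeva, A. and Uhler, C. (2018) Direct estimation of differences in causal graphs. \emph{Proc. NeurIPS}.

Xia, Y., Cai, T. and Cai, T. T. (2015) Testing differential networks with applications to the detection of gene-gene interactions. \emph{Biometrika}, 102.

Yuan, H., Xi, R., Chen, C. and Deng, M. (2017) Differential network analysis via lasso penalized D-trace loss. \emph{Biometrika}, 104.

Zhao, B., Ma, C. and Kolar, M. (2024) Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S., Ottinger, S., Peck, S., Mac Donald, C. and Shojaie, A. (2019) Network differential connectivity analysis. arXiv:1909.13464.

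Zhao, S. D., Cai, T. T. and Li, H. (2014) Direct estimation of differential networks. \emph{Biometrika}, 101.
\par}

\section*{Appendix 1: Proofs of the upper bounds}

\subsection*{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Rescale the features of each class so that both precision matrices have unit diagonal. This changes no conditional correlation. Let $V=\{i,j\}$, and let $W$ be the set of features outside $U\cup V$. Given $U$, the precision matrix of $V\cup W$ is the corresponding submatrix of $\Theta^{(k)}$. Because $U$ is a cover, these two submatrices agree except at $(i,j)$. Integrating out $W$ therefore subtracts the same positive semidefinite matrix $F=\Theta_{VW}\Theta_{WW}^{-1}\Theta_{WV}$ from the two $V\times V$ blocks. Hence
\[
\rho^{(k)}_{ij|U}=\frac{\rho^{(k)}_{ij}+F_{ij}}{\sqrt{(1-F_{ii})(1-F_{jj})}},\qquad 0\le F_{ii},F_{jj}<1 .
\]
Subtracting the expressions for $k=1$ and $k=2$ gives the result.
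\end{proof}

\begin{lemma}\label{lem:perturb}
Let $\Gamma$ be positive definite, $0\le\epsilon<1$, and $(1-\epsilon)\Gamma\preceq\Gamma'\preceq(1+\epsilon)\Gamma$. If $f^T\Gamma f=g^T\Gamma g=1$, then $|f^T(\Gamma'-\Gamma)g|\le\epsilon$. If the matrices are $2\times2$, their correlations differ by at most $2\epsilon$.
\end{lemma}

\begin{proof}
The first claim holds because $\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}$ has operator norm at most $\epsilon$. For the second, rescale so that $\Gamma$ has unit diagonal. Every entry of $\Gamma'-\Gamma$ is then at most $\epsilon$ in absolute value. The correlation $\rho'$ of $\Gamma'$ satisfies $|\rho'-\Gamma'_{12}|=|\rho'|\,|1-\sqrt{\Gamma'_{11}\Gamma'_{22}}|\le\epsilon$, and so $|\rho'-\Gamma_{12}|\le2\epsilon$.
\end{proof}

For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Consider a sample of size at least $n$ and a fixed set $J$ of at most $d$ features. If $\eta=(\sqrt d+t)/\sqrt n<1$, then with that probability
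\begin{equation}\label{eq:sandwich}
(1-\eta)^2\,\Sigma_{JJ}\preceq S_{JJ}\preceq(1+\eta)^2\,\Sigma_{JJ}.
\end{equation}
Bounds of this form pass to principal submatrices. They also pass to Schur complements, whose quadratic forms are obtained by minimizing over the eliminated coordinates. After dividing $S$ by $1+\eta^2$, we may apply Lemma~\ref{lem:perturb} with $\epsilon=2\eta/(1+\eta^2)$. So if (\ref{eq:sandwich}) holds in both classes, then
\begin{equation}\label{eq:dev}
|\hat\delta_{ij|U}-\delta_{ij|U}|\le8\eta\qquad\text{whenever }U\cup\{i,j\}\subseteq J .
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}(a)}

For a scale-free weight, the empty set is a cover for $(1,2)$. By Lemma~\ref{lem:cover}, $\delta_{12|\emptyset}$ is zero under $H_0$ and at most $-\beta$ under $H_1$. Reject when $\hat\delta_{12|\emptyset}<-\beta/2$, and apply (\ref{eq:dev}) with $J=\{1,2\}$ and $t^2=2\log(4/\alpha)$. The condition on $n_1$ gives $8\eta<\beta/2$. \qed

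\subsection*{Proof of Theorem~\ref{thm:minmax} and of (\ref{eq:ratio})}

Take $t^2=2\log(4p^d/\alpha)$. There are at most $p^d$ sets of size $\min(d,p)$. Hence, with probability at least $1-\alpha$, (\ref{eq:sandwich}) holds in both classes for all $|J|\le d$, and (\ref{eq:dev}) holds for all $|U|\le2s$.

Let $T$ be a cover for $(i,j)$ with $|T|\le s$. Taking $B=T$ or $A=T$ in (\ref{eq:D}) gives
\[
\min_A\hat\delta_{ij|A\cup T}\le D_{ij}\le\max_B\hat\delta_{ij|T\cup B}.
\]
Every conditioning set here is a cover. By Lemma~\ref{lem:cover}, each term on either side lies within $8\eta$ of $a\,\delta_{ij}$ for some $a\ge1$. This proves (a) and (b).

For (\ref{eq:ratio}), choose a set $T$ of at most $s$ features that excludes $i$ and meets every differential edge. If $U\supseteq T$ excludes $i$, the proof of Lemma~\ref{lem:cover} with $V=\{i\}$ shows that $\theta^{(k)}_{ii}\Sigma^{(k)}_{ii|U}$ does not depend on $k$. Thus $\Sigma^{(2)}_{ii|U}/\Sigma^{(1)}_{ii|U}=\theta^{(1)}_{ii}/\theta^{(2)}_{ii}$. By (\ref{eq:sandwich}), the sample ratio is within a factor $(1+\eta)^2/(1-\eta)^2$ of this value. Taking $B=T$ or $A=T$ as before completes the proof. \qed

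\subsection*{Proof of Theorem~\ref{thm:greedy}}

We may assume that each $\Sigma^{(k)}$ has unit diagonal. Put $\epsilon=\sqrt\beta/8<1/3$ and $d=\lfloor4/\kappa\rfloor+s+2=O(M^2s/\beta)$. Apply (\ref{eq:sandwich}) with a union bound. The condition on $n_1$ makes $3\eta\le\epsilon$, so with probability at least $1-\alpha/2$ the first halves satisfy
\begin{equation}\label{eq:half}
(1-\epsilon)\Sigma^{(k)}_{JJ}\preceq S^{(k)}_{JJ}\preceq(1+\epsilon)\Sigma^{(k)}_{JJ}\qquad\text{for all }|J|\le d\text{ and }k=1,2 .
\end{equation}
On this event each $\hat C^{(k)}_{JJ}$, and each of its Schur complements, has smallest eigenvalue at least $(1-\epsilon)/\{(1+\epsilon)M\}\ge1/(2M)$.

Fix $V=\{i,j\}$ and a cover $T$ with $|T|\le s$. The criterion in Step 2 starts at 4 and is nonnegative, so the final set has $|U|\le4/\kappa$. We claim that
\begin{equation}\label{eq:bias}
|\delta_{ij|U}-\delta_{ij|U\cup T}|<\beta/4 .
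\end{equation}
Let $T'=T\setminus U$, which we may assume is nonempty, and work within one class. Adding a feature $l$ reduces that class's term in the criterion by $\|\hat C_{Vl|U}\|^2/\hat C_{ll|U}$. As $\hat C_{ll|U}\le1$, the stopping rule gives $\|\hat C_{VT'|U}\|_F^2\le s\kappa$. The largest sample canonical correlation between $V$ and $T'$ given $U$ is therefore
\[
\hat r=\big\|\hat C_{VV|U}^{-1/2}\,\hat C_{VT'|U}\,\hat C_{T'T'|U}^{-1/2}\big\|\le2M\sqrt{s\kappa}.
\]
Let $r$ be its population counterpart. Apply (\ref{eq:half}) and Lemma~\ref{lem:perturb} to the leading pair of population canonical variates. Their sample covariance given $U$ is at least $r-\epsilon$, and their sample variances are at most $1+\epsilon$. Hence
\[
r\le(1+\epsilon)\hat r+\epsilon\le3M\sqrt{s\kappa}+\epsilon .
\]
Now $(1-r^2)\Sigma_{VV|U}\preceq\Sigma_{VV|U\cup T}\preceq\Sigma_{VV|U}$, so Lemma~\ref{lem:perturb} gives $|\rho_{ij|U}-\rho_{ij|U\cup T}|\le2r^2$. Summing over the two classes bounds the left side of (\ref{eq:bias}) by $72M^2s\kappa+8\epsilon^2<\beta/4$.

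The second halves are independent of the selected sets. In a half of size $n'$, the residual scatter matrix of $V$ given $U$ is Wishart with scale $\Sigma_{VV|U}$ and $n'-|U|$ degrees of freedom (Anderson 2003, Section 4.3). We may thus apply (\ref{eq:dev}) in dimension 2, with sample size $\lfloor n_1/2\rfloor-d$ and $t^2=2\log(8p^2/\alpha)$. With probability at least $1-\alpha/2$, this gives $|\hat\delta_{ij|U}-\delta_{ij|U}|<\beta/4$ for all pairs. By (\ref{eq:bias}) and Lemma~\ref{lem:cover}, $\hat\delta_{ij|U}$ then differs by less than $\beta/2$ from $a\,\delta_{ij}$ for some $a\ge1$. The theorem follows. \qed

\section*{Appendix 2: Proofs of the lower bounds}

\subsection*{Preliminaries}

Distances between distributions are in total variation. If a mixture of null distributions lies within $\eta$ of a mixture of alternative distributions, then the power of any test exceeds its level by at most $\eta$. A construction with fewer than $p$ features can be completed by adding independent standard normal features to both classes.

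We use the term ``matched'' for any symmetric matrices with positive diagonals and $|\rho_{ij}|<1$ for all $i\neq j$, even if they are singular. The next lemma is the only place in the proof of Theorem~\ref{thm:main}(b) where we use the fact that $w$ is not scale-free. For the FGL weight, one can simply take $H=G+I$.

\begin{lemma}\label{lem:star}
If $w$ is not scale-free, there are $4\times4$ matrices $G$ and $H$, matched at every pair, such that $H$ is positive definite and
\begin{equation}\label{eq:G}
z^TGz=b\sum_{l=1}^3(z_l-\lambda_lz_0)^2
\end{equation}
for some $b>0$ and $\lambda_1,\lambda_2,\lambda_3\in\R$.
\end{lemma}

\begin{proof}
By assumption, there are a sign $\sigma\in\{-1,1\}$ and pairs $(a,b)$ and $(a',b')$ for which the functions
\[
\phi(u)=\sigma w(\sigma\sqrt u,a,b),\qquad\psi(u)=\sigma w(\sigma\sqrt u,a',b')
\]
on $[0,1)$ are different. Both are continuous, strictly increasing and zero at 0. Label them so that $\sup\phi\le\sup\psi$. Then $f=\psi^{-1}\circ\phi$ is a continuous map of $[0,1)$ into itself, $f(0)=0$, and $f$ is not the identity.

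For $u\in[0,1)^3$, let $A(u)$ have diagonal $(a,b,b,b)$, with $\rho_{0l}=\sigma\sqrt{u_l}$ for $l=1,2,3$ and all other off-diagonal entries zero. Let $A'(u)$ be defined in the same way from $(a',b')$ and $f(u_l)$. These matrices are matched at every pair. Completing squares gives
\[
z^TA(u)z=b\sum_l\Big(z_l-\sigma\sqrt{u_la/b}\;z_0\Big)^2+a\Big(1-\sum_lu_l\Big)z_0^2,
\]
and likewise for $A'(u)$.

We claim that some $u$ has $\sum_lu_l=1$ and $\sum_lf(u_l)\ne1$. Otherwise, comparing the triples $(x,y,1-x-y)$ and $(x+y,0,1-x-y)$ shows that $f(x)+f(y)=f(x+y)$ whenever $x,y\ge0$ and $0<x+y<1$. A continuous additive function is linear, and the triple $(1/3,1/3,1/3)$ would then force $f$ to be the identity.

Fix such a $u$. If $\sum_lf(u_l)<1$, take $G=A(u)$ and $H=A'(u)$. If $\sum_lf(u_l)>1$, choose $t\in(0,1)$ with $\sum_lf(tu_l)=1$, and take $G=A'(tu)$ and $H=A(tu)$.
\end{proof}

Our second lemma shows how an observed feature can act as a hidden one. For a positive definite $2\times2$ matrix $P$, a vector $u\in\R^2$ and a vector $\gamma\in\R^m$, consider the model
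\begin{equation}\label{eq:hidden}
x\sim N(0,P^{-1}),\qquad y\sim N(0,I_m),\qquad y_0=u^Tx+\gamma^Ty+e,\qquad e\sim N(0,1),
\end{equation}
with $x$, $y$ and $e$ independent. The precision matrix $\Omega(P,u,\gamma)$ of $(x,y,y_0)$ has quadratic form
\[
x^TPx+\|y\|^2+(y_0-u^Tx-\gamma^Ty)^2 .
\]
In particular, its leading $2\times2$ block is $P+uu^T$.

\begin{lemma}\label{lem:hidden}
Draw $\gamma\sim N(0,L^2I_m)$. Given $\gamma$, draw $N\le m$ independent observations from (\ref{eq:hidden}), the $t$th with parameters $(P_t,u_t,\gamma)$. For fixed $P_1,\ldots,P_N$ and any two choices of $(u_1,\ldots,u_N)$, the distance between the distributions of the data tends to 0 as $L\to\infty$.
\end{lemma}

\begin{proof}
The values of $x$ and $y$ have the same distribution under both choices, and it does not depend on $L$. Condition on them. The $N\times m$ matrix $Y$ of values of $y$ has rank $N$ almost surely. The vector of values of $y_0$ is Gaussian with covariance $I+L^2YY^T$, and its two possible means differ by a vector $\mu$ that does not depend on $L$. The conditional distance is at most $\frac12\{\mu^T(I+L^2YY^T)^{-1}\mu\}^{1/2}$, which tends to 0. The result follows by bounded convergence.
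\end{proof}

\begin{lemma}\label{lem:moment}
Let $y\in\R^N$, let $Z$ be a standard Gaussian $N\times q$ matrix, and let $\zeta,\zeta'$ be independent copies of a random unit vector, independent of $Z$. The distance between the distributions of $Z$ and $Z+y\zeta^T$ is at most $\{\frac12\log\E\exp(\|y\|^2\zeta^T\zeta')\}^{1/2}$.
\end{lemma}

\begin{proof}
The expectation is the second moment of the likelihood ratio. By Jensen's inequality its logarithm bounds the Kullback--Leibler divergence, and Pinsker's inequality gives the result.
\end{proof}

Finally, we put $v_0=\sqrt{\beta/2}\,(1,-1)^T$, $v_1=\sqrt{\beta/2}\,(1,1)^T$ and $P_*=I-v_1v_1^T$. The matrix $P_*$ has eigenvectors $v_0$ and $v_1$, with eigenvalues $1$ and $1-\beta$, and
\begin{equation}\label{eq:blocks}
P_*+v_0v_0^T=P_\beta:=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix},\qquad P_*+v_1v_1^T=I .
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}(b)}

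Let $m=n_1$, and take $G$ and $H$ from Lemma~\ref{lem:star}. We use $4m+6$ features: the pair $x$, and $m+1$ stars, each with one hub and three leaves. Fix $h\in\{0,1\}$, $\gamma\in\R^m$ and $\epsilon>0$.

\emph{Class 1.} Draw $(x,y,y_0)$ from (\ref{eq:hidden}) with parameters $(P_*,v_h,\gamma)$. Let the $m+1$ hubs be the coordinates of $(y,y_0)/\epsilon$. Let the $l$th leaf of each star be $\lambda_l$ times its hub, plus independent $N(0,1/b)$ noise. By (\ref{eq:G}), the precision matrix is
\[
\Theta^{(1)}=\diag(0_{2\times2},G,\ldots,G)+\Omega_\epsilon .
\]
Here $\Omega_\epsilon$ is obtained from $\Omega(P_*,v_h,\gamma)$ by multiplying the rows and columns of the hubs by $\epsilon$, and inserting zero rows and columns for the leaves. The leading block of $\Theta^{(1)}$ is $P_*+v_hv_h^T$ for every $\epsilon$. As $\epsilon\to0$,
\[
\Theta^{(1)}\to\Theta^{(1)}_\infty=\diag(P_*+v_hv_h^T,G,\ldots,G),
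\]
uniformly for $\gamma$ in a bounded set.

\emph{Class 2.} Let $\Theta^{(2)}_\infty=\diag(P_\beta,H,\ldots,H)$. This matrix is positive definite, does not depend on $h$ or $\gamma$, and is matched with $\Theta^{(1)}_\infty$ except possibly at $(1,2)$. Let $\Theta^{(2)}$ have the same diagonal and the same $(1,2)$ entry as $\Theta^{(2)}_\infty$, and choose each of its other entries to be matched with $\Theta^{(1)}$.

To see that this is possible, note that each such weight in $\Theta^{(1)}$ converges to the corresponding weight in $\Theta^{(2)}_\infty$. Moreover, for fixed diagonal entries, $w$ is a homeomorphism from $(-1,1)$ onto an open interval. So $\Theta^{(2)}$ is well defined for small $\epsilon$ and converges to $\Theta^{(2)}_\infty$, uniformly for bounded $\gamma$. In particular, it is positive definite for small $\epsilon$. By (\ref{eq:blocks}), the pair $(\Theta^{(1)},\Theta^{(2)})$ then belongs to $H_h$.

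\emph{The mixtures.} Fix $\eta>0$, and let $\gamma\sim N(0,L^2I_m)$. By Lemma~\ref{lem:hidden}, we can choose $L$ so that the distributions of the $n_1$ values of $(x,y,y_0)$ for $h=0$ and $h=1$ are within $\eta$. The data of class 1 are produced from these values by a rule that does not involve $h$ or $\gamma$. Their distributions are therefore within $\eta$ for every $\epsilon$.

Next, condition $\gamma$ to lie in a ball of probability at least $1-\eta$. This moves each mixture by at most $\eta$. Finally, take $\epsilon$ so small that, for both $h$ and all $\gamma$ in the ball, $\Theta^{(2)}$ is positive definite and the distribution of the second sample is within $\eta$ of its distribution under $\Theta^{(2)}_\infty$. The mixtures over $H_0$ and $H_1$ for the full data are now within $5\eta$ of each other. Since $\eta$ is arbitrary, the proof is complete. \qed

\subsection*{Proof of Theorem~\ref{thm:sqrt}}

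For a positive definite $2\times2$ precision matrix $P$, write $w(P)$ for the weight of its edge and $w_\rho(P)$ for the derivative in $\rho$. Let $g(a,b)=\partial_\rho w(0,a,b)>0$. Given $b>0$ and $t\in\R^2$, define $v\in\R^2$ by $v_i=t_i\sqrt{P_{ii}}/g(P_{ii},b)$. Define $v'$ in the same way from $(P',b',t)$.

\emph{Step 1.} We claim that there are $P,P',b,b',t$ such that $w(P)=w(P')$, the matrices $Q=P-vv^T$ and $Q'=P'-v'v'^T$ are positive definite, and $w(Q)\ne w(Q')$.

Suppose not, and take any $P,P',b,b'$ with $w(P)=w(P')$. Put $t=\sqrt\tau\,(1,\pm1)^T$, differentiate the identity $w(Q)=w(Q')$ at $\tau=0$, and subtract the results for the two signs. The terms arising from the diagonal cancel, leaving
\[
\frac{w_\rho(P)}{g(P_{11},b)\,g(P_{22},b)}=\frac{w_\rho(P')}{g(P'_{11},b')\,g(P'_{22},b')}.
\]
The choice $P=P'=aI$ shows that $g(a,b)$ does not depend on $b$. By symmetry, $g$ is constant. Thus $w(P)=w(P')$ implies $w_\rho(P)=w_\rho(P')$.

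Now fix two choices of the diagonal, and let $w_1$ and $w_2$ be the resulting functions of $\rho$. Their inverses have equal derivatives on their common domain, which is an interval, and both vanish at 0. So they agree there. For any $\rho$, whichever of $w_1(\rho)$ and $w_2(\rho)$ is closer to zero lies in this common domain, and it follows that $w_1(\rho)=w_2(\rho)$. Hence $w$ is scale-free, a contradiction.

\emph{Step 2.} Let $q=p-2$, and let $\xi$ be uniform on $\{-1,1\}^q$. Let $\Theta^{(1)}$ have diagonal blocks $P$ and $bI_q$, and let the edge from feature $i\in\{1,2\}$ to the $l$th remaining feature have weight $\xi_lt_i/\sqrt q$. This is possible for large $q$. Since $w$ is odd, the corresponding partial correlation is $\xi_lr_i$, where $\sqrt q\,r_i\to t_i/g(P_{ii},b)$. Put $\zeta=\xi/\sqrt q$ and $u_i=r_i\sqrt{qP_{ii}}$, so that $u\to v$. The quadratic form of $\Theta^{(1)}$ is
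\[
x^T(P-uu^T)x+\big\|\sqrt b\,z-\zeta\,u^Tx\big\|^2 .
\]
Construct $\Theta^{(2)}$ in the same way from $(P',b',t)$ and the same $\xi$. The two matrices are matched at every pair.

As the alternative, take the pair $\diag(P-uu^T,bI_q)$ and $\diag(P'-u'u'^T,b'I_q)$. It is matched except at $(1,2)$, where for large $q$ the weights differ by at least $\beta_w=|w(Q)-w(Q')|/2$. Since $\zeta$ is a unit vector and $Q,Q'$ are positive definite, all of these matrices have eigenvalues in a fixed compact subset of $(0,\infty)$.

The values of $x$ have the same distribution under both hypotheses. Condition on them, and let $y\in\R^{n_1+n_2}$ collect the values of $u^Tx$ in class 1 and $u'^Tx$ in class 2. After multiplication by $\sqrt b$ or $\sqrt{b'}$, the remaining data are distributed as $Z+y\zeta^T$ under the null mixture and as $Z$ under the alternative. We have
\[
\E\exp(\|y\|^2\zeta^T\zeta')=\cosh^q(\|y\|^2/q)\le\exp\{\|y\|^4/(2q)\}.
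\]
By Lemma~\ref{lem:moment}, the distance is at most $\E\|y\|^2/(2\sqrt q)\le C_w(n_1+n_2)/\sqrt p$. \qed

\subsection*{Proof of Theorem~\ref{thm:limits}}

(a) Let $r=\lfloor(s-1)/2\rfloor$, so that $s/4\le r\le s/2$. Among the last $p-2$ features, form $r$ disjoint groups of size $g=\lfloor(p-2)/r\rfloor$. For large $p$ we have $g\ge p^{2/3}$. Let $\zeta$ equal $r^{-1/2}$ on one uniformly chosen feature from each group, and zero elsewhere.

Take $\Theta^{(2)}=\diag(P_\beta,I)$, and let $\Theta^{(1)}$ have quadratic form $x^TP_*x+\|z-\zeta\,v_h^Tx\|^2$. There are at most $2r+1\le s$ differential edges, and (\ref{eq:blocks}) gives $\delta_{12}=-h\beta$ for $h\in\{0,1\}$. In an orthonormal basis containing the directions of $v_0$, $v_1$ and $\zeta$, the matrix $\Theta^{(1)}$ is diagonal, with entries in $[1/2,1]$, apart from one $2\times2$ block. This block and its inverse both have trace at most 4. So all eigenvalues lie in $[1/4,4]$.

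We compare each mixture with the model in which $\Theta^{(1)}=\diag(P_*,I)$. Let $y$ collect the $n_1$ values of $v_h^Tx$, so that $\E\|y\|^2\le2\beta n_1$. By Markov's inequality, $\|y\|^2\le(r/6)\log p$ with probability at least $1-48c$. For such $y$,
\[
\log\E\exp(\|y\|^2\zeta^T\zeta')=r\log\Big\{1+\frac{e^{\|y\|^2/r}-1}{g}\Big\}\le\frac{r\,p^{1/6}}{g}\le p^{-1/6}.
\]
By Lemma~\ref{lem:moment}, the two mixtures are within $2(48c+p^{-1/12})$ of each other. This is at most $1/10$ for small $c$ and large $p$.

(b) Let $m=n_1+n_2$, and let $P$ have unit diagonal and off-diagonal entry $1/2$. Take $\Theta^{(1)}=\Omega(I,u,\gamma)$ and $\Theta^{(2)}=\Omega(P,u,\gamma)$, which differ only at $(1,2)$. The choices $u=0$, $u=(1,-1/2)^T$ and $u=(t,0)^T$ give
\[
(\rho^{(1)}_{12},\rho^{(2)}_{12})=\Big(0,-\frac12\Big),\quad\Big(\frac1{\sqrt{10}},0\Big)\quad\text{and}\quad\Big(0,-\frac1{2\sqrt{1+t^2}}\Big),
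\]
respectively. By Lemma~\ref{lem:hidden}, the resulting mixtures over $\gamma$ can be made arbitrarily close.

(c) Let $m=n_1+n_2$, $\Theta^{(1)}=\Omega(P_*,v_h,\gamma)$ and $\Theta^{(2)}=\Omega(P_*,v_0,\gamma)$. The vectors $v_0$ and $v_1$ differ only in the sign of one coordinate, so the two matrices agree in absolute value at every entry except possibly $(1,2)$. By (\ref{eq:blocks}), the pair belongs to $H_h$. Lemma~\ref{lem:hidden} again completes the proof. \qed

\end{document}
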